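# The Ray Complexity of Active 3D Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many depth rays a steerable lidar needs to map an unknown scene. A vehicle drives once along a smooth planar path through a grid of $n\times n\times n$ voxels and must measure every voxel it can see. A scan pattern fixed in advance needs $\Omega(n^3)$ rays. We prove that every reactive controller which fires only at unknown, possibly visible voxels finishes with at most $n^{5/2+o(1)}$ rays, whatever the scene. No controller does better in the worst case, even if it knows the scene distribution and may mislabel a constant fraction of the hard voxels. The upper bound follows from a sharp incidence theorem for lines in $\mathbb R^3$ whose directions lie on a curved cone.

## 1. Introduction

A rotating lidar repeats one pattern at every position, whereas a solid-state lidar can aim each ray according to what it has already seen. Zimmermann et al. [13] built a measure–reconstruct–plan loop on this ability and showed experimentally that it improves the map. Their work raises a basic question: how many rays can reactive control save?

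Consider a map with $n^3$ voxels and a path of length about $n$. A full scan takes about $n^2$ rays, so scanning at every step takes $n^3$. One might expect a cluttered scene to force the same cost on any controller, since each step can open many small gaps between obstacles. We show that no such scene exists.

Our main result is that the worst-case cost of reactive mapping is $n^{5/2+o(1)}$ rays, on every smooth planar path. The whole drive thus costs as much as $n^{1/2+o(1)}$ full scans. The bound (i) holds in a single pass, (ii) holds for any priority among the useful rays, including a learned one, and (iii) can be attained with an expected $O(\log^2n)$ parallel batches per position. A matching lower bound shows that no learned prior improves the exponent.

The main difficulty is the curvature of the path. Rays from a straight path fall into $O(n)$ planes, but rays from a curved path do not. Cutting the path into nearly straight pieces leads only to the exponent $11/4$. To reach $5/2$, we count the lines near a point with a cap on the contribution of every interval of directions, and we prove that this capped count is stable when the resolution is refined.

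## 2. Previous work

Zimmermann et al. [13] bound the loss of greedy ray selection within one planning horizon, in a model with independent rays. We count the rays of the whole closed loop, with exact occlusion. Preferring measurements that could reveal unknown space is the standard next-best-view rule [4, 1]. We are not aware of an earlier subcubic bound on its cost.

The closest mathematical result is due to Cohen, Pohoata and Zakharov [3]. They take points in the unit square, each with a line through it, such that every point is $\delta$-far from all the other lines. They show that there are at most $\delta^{-3/2-o(1)}$ points. Pohoata [11], building on [9], proved that this is sharp, and our hard scenes are made from his configuration. For arbitrary lines in $\mathbb R^3$, Maldague, Wang and Zakharov [10] obtain $\delta^{-3+c}$ with a very small $c>0$. Our Theorem 5.1 gives the sharp exponent $5/2$ for directions on a cone, under the one-sided separation that occlusion provides.

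From [3] we borrow phase-space cells, uniformization and direction stability. The plan of finding coarse incidences and then refining them goes back to Roth [12]; see also the high–low method of [8].

Decoupling for the cone [2] is the only deep input to our upper bound. Gan et al. [5] use it for projections along a curve of directions, with one set of directions common to all points. Here the set varies from point to point. Our pruning is modelled on Guth, Maldague and Wang [7], and Lemma 4.1 is a version of the refined decoupling of [6].

## 3. Overview of the mapping problem

The map is the cube $[0,n]^3$, divided into closed unit voxels. A *scene* is a set of occupied voxels. The vehicle follows the path $n\Gamma$, where $\Gamma\subset(0,1)^3$ is a fixed regular $C^\infty$ arc in a horizontal plane. The sensor positions $o_1,\dots,o_L$ lie on the path in this order, outside the occupied voxels. Their number is arbitrary.

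A ray travels until it first meets an occupied voxel, at a point called its *return*, or forever if it meets none. Every voxel that meets the travelled part becomes *known*. For a ray that avoids voxel edges, this is exactly the information in the measured depth.

Fix a margin $0<\rho\le1/4$. A segment from a position to an *aim point* $p$ is a *sight line* to a voxel $v$ if

- $v$ contains the closed ball of radius $\rho$ about $p$, and
- the segment has distance more than $\rho$ from every occupied voxel other than $v$.

A voxel with a sight line is *visible*. A ray is *useful* if it begins with a segment that would be a sight line to an unknown voxel if all unknown voxels were empty.

> **Algorithm 1: Reactive mapping**
> 1. Mark all voxels unknown and set $l\gets1$.
> 2. While some ray from $o_l$ is useful, fire any useful ray and update the map.
> 3. If $l<L$, set $l\gets l+1$ and go to line 2.

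Each useful ray reveals its target or a new occupied voxel, so the algorithm stops. When it does, every visible voxel is known.

**Theorem 3.1.** *Fix $\Gamma$, $\rho$ and $\varepsilon>0$, and let $n$ be large.*

*(a) In every scene, Algorithm 1 fires at most $n^{5/2+\varepsilon}$ rays. The same bound holds for the number of useful rays if other rays are fired between them.*

*Suppose in addition that every point of the path is within distance 1 of a position.*

*(b) There are a distribution of scenes and $N\ge n^{5/2-\varepsilon}$ voxels, visible in all these scenes, with the following property. Any controller that fires at most $N/4$ rays on average mislabels at least $N/4$ of these voxels on average.*

*(c) A set of rays chosen independently of the scene, which reveals all visible voxels with probability at least $1/2$ in every scene, has expected size $\Omega(n^3)$.*

Section 4 develops the analytic tool, Section 5 proves (a), and Section 6 proves (b) and (c).

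## 4. Counting lines near a point

### 4.1. Notation

**Boxes.** Call $\gamma\in C^3[0,1]$ *normalized* if $\gamma(0)=\gamma'(0)=0$, $1\le\gamma''\le2$ and $|\gamma'''|\le1$. Put
$$e_1(t)=(1,t,\gamma(t)),\qquad e_2(t)=(0,1,\gamma'(t)),\qquad e_3(t)=(0,0,1).$$
The box $U=[R_1,R_2,R_3]_t$ is $\{\sum v_ie_i(t):|v_i|\le1/R_i\}$. Its dual is $U^*=\{\xi:|\xi\cdot e_i(t)|\le R_i\}$. If $R_1\ge|I|R_2$ and $R_2\ge|I|R_3$, then moving $t$ within the interval $I$ changes both by a bounded factor. A subscript $I$ refers to the left endpoint $t_I$.

**Constants.** We fix an integer $k$ and an integer $q$ that is large in terms of $k$. Constants $C$ are independent of $q$. Every $O(\cdot)$ in an exponent is absolute, and $A\lesssim B$ means $A\le q^{O(1)}B$. This notation absorbs constants and powers of $\log q$. All scales and functions will be bounded by $q^{O(k)}$. A term is *negligible* if it is $O(q^{-N})$ for every $N$. We omit negligible additive terms.

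**Capped mass.** Intervals are $q$-adic subintervals of $[0,1)$. Those of *level* $j$ have length $q^{-j}$. Fix $\kappa\in[0,1]$ and put $c(I)=|I|^\kappa$. A *cut* $\mathcal K$ is a set of disjoint intervals, and its size is $\|\mathcal K\|=\sum_{I\in\mathcal K}c(I)$. We merge cuts by keeping maximal intervals. For finitely many numbers $\nu_t\ge0$, indexed by $t\in[0,1)$, define
$$\operatorname{cap}_b(\nu)=\min_{\mathcal K}\Big(\|\mathcal K\|+\sum_{t\notin\cup\mathcal K}\nu_t\Big),$$
where $\mathcal K$ uses levels at most $b\le k$. This quantity is monotone and subadditive, and $\operatorname{cap}_b(\lambda\nu)\le\lambda\operatorname{cap}_b(\nu)$ for $\lambda\ge1$. It equals $W_{[0,1)}$ in the recursion
$$W_I=\min(c(I),V_I),\qquad V_I=\sum_{J\text{ child of }I}W_J,\tag{1}$$
started from $V_I=\sum_{t\in I}\nu_t$ at level $b$. Induction up the tree gives the following for $\lambda\ge1$:
$$\text{the intervals with }W_I\ge c(I)/\lambda\text{ are covered by a cut of size at most }\lambda\operatorname{cap}_b(\nu).\tag{2}$$

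**Kernels.** Fix a positive Schwartz function $\phi$ on $\mathbb R$ with integral 1 and spectrum (Fourier support) in $[-1,1]$. Let $|v|_U$ be the norm with unit ball $U$, and put
$$\phi_U(v)=\prod_iR_i\phi(R_iv_i),\qquad\omega_U(v)=|U|^{-1}(1+|v|_U)^{-10}.$$
Define $\tilde\omega_U$ in the same way with exponent 7. If $U'\subset q^{O(1)}U$, then $\omega_{U'}*\omega_U\lesssim\tilde\omega_U$, because $\omega_{U'}$ has mass $\lesssim D^{-7}$ outside $DU$.

A function $V\ge0$ is *$U$-moderate* if $V(p+v)\le C(1+|v|_U)^{10}V(p)$. Convolutions of measures with $\omega_U$ or $\tilde\omega_U$ are moderate, and so are their sums and their minima with constants. Suppose that $h$ has spectrum in $\lambda U^*$ with $\lambda\ge1$, that $V$ is $U$-moderate, and that $d\in\{1,2,4\}$. A reproducing kernel and Hölder's inequality give
$$|h|^d/V\le C\lambda^3\,(|h|^d/V)*\omega_U.\tag{3}$$
We read $0/0$ as $0$.

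Until Section 4.4, $F$ is a measure of mass $\|F\|\le1$ with $F(B(p,1/R))\le R^{\kappa-3}$ for all $p$ and all $R\ge1$. If $h$ has spectrum in $B(0,\lambda R)$, then (3) gives
$$\int|h|^d\,dF\le C\lambda^3R^\kappa\int|h|^d.\tag{4}$$

**Plank families.** For $I$ of level $j$ and an integer $a\ge0$, let $U(a,I)=[q^a,q^{a+j},q^{a+2j}]_I$. Measures $\mu_I$ on $\mathbb R^3$, one for each $I$ of level $j$, define the *plank family*
$$w_I(p)=\frac{\mu_I(p+U(a,I))}{|U(a,I)|},\qquad\text{of cost}\qquad E=q^{\kappa a}\sum_I\|\mu_I\|.$$
We require $a+2j\le3k$, which all constructions below preserve. Any $U(a,I)$-moderate functions $w_I$ are dominated, up to a constant, by the plank family of the measures $w_I\,dp$. We write $K_b\ge1$ for any bound such that
$$\int\operatorname{cap}_j(w(p))\,dF(p)\le K_b\|F\|^{3/4}E^{1/4}\tag{5}$$
for all plank families of level $j\le b$.

### 4.2. Pruning

Let $g=(g_t)$ be a finite family of functions, and write $g_I=\sum_{t\in I}g_t$. Fix a power $R$ of $q$, a number $\sigma=q^{-r}$ and a level $b\ge r$. Put
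$$U_I=[R|I|\bar\sigma,\ R\bar\sigma,\ R]_I,\qquad\bar\sigma=\max(|I|,\sigma).$$
For $J\subset I$ we have $U_I\subset CU_J$ and $U_J^*\subset CU_I^*$.

Given sets $B_I\subset\mathbb R^3$, let $\chi_I$ be the convolution of $\phi_{qU_I}$ with the indicator of the complement of $B_I+q^2U_I$. Then $0\le\chi_I\le1$, and $\chi_I$ has spectrum in $q^{-1}U_I^*$. It is negligible on $B_I$, and $1-\chi_I$ is negligible outside $B_I+2q^2U_I$. We call $I$ *pruned at $p$* if $p\in B_I+2q^2U_I$. Define
$$h_I=g_I\ \text{ at level }b,\qquad h_I=\sum_{J\text{ child of }I}\chi_Jh_J\ \text{ at smaller levels},\qquad g^\flat=\chi_{[0,1)}h_{[0,1)}.$$
Thus $g^\flat=\sum_tg_t\prod_{I\ni t}\chi_I$. The spectra of $h_I$ and $\chi_Ih_I$ lie within $(C/q)U_I^*$ of the spectra of the $g_t$ with $t\in I$.

**Lemma 4.1.** *Let $\lambda\ge1$. Suppose that $g_t$ has spectrum in $\lambda U_\tau^*\cap\{|\xi_3|\ge R\}$, where $\tau\ni t$ has level $r$. Let $W_\tau\le c(\tau)$ be $q^3U_\tau$-moderate. At levels less than $r$, define $V_I,W_I$ by (1) and assume $B_I\supset\{V_I>c(I)\}$. Put*
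$$Q=\sum_\tau\int|\chi_\tau h_\tau|^4/W_\tau.$$
*Then $\int|g^\flat|^4\lesssim\lambda^3Q$, and $\sum_I\int|h_I|^4/V_I\lesssim\lambda^3Q$ at every level less than $r$.*

*Proof:* We have $\chi_I^4/W_I\le1/V_I$, because $V_I\le qc(I)$ and $\chi_I$ is negligible where $V_I>c(I)$. Also $W_{[0,1)}\le1$. It therefore suffices to prove
$$\int\frac{|h_I|^4}{V_I}\le D\sum_{J\text{ child of }I}\int\frac{|\chi_Jh_J|^4}{W_J}$$
with $D=q^3$ in general, and with $D=Cq^{1/k}$ when $q\lambda\sigma\le|I|\le q^{-2}$. The first bound is Hölder's inequality.

For the second, tile space by translates $T$ of $q^3U_I$ with centres $p_T$. Let $\psi_T=|T|\phi_{q^3U_I}(\cdot-p_T)$. The spectrum of $\psi_T\chi_Jh_J$ satisfies
$$R/2\le|\xi_3|\le2\lambda R,\qquad|\xi\cdot e_1(t_J)|\le C|J|^2|\xi_3|,\qquad|\xi\cdot e_2(t_J)|\le C|J||\xi_3|.$$
Since $|I|\le q^{-2}$, this remains true when $\gamma$ is replaced by its Taylor parabola at $t_I$. Rescale $I$ to $[0,1)$ and split $|\xi_3|$ dyadically. The spectra become boundedly overlapping sectors of angle $O(1/q)$ in the $O(q^{-2})$-neighbourhood of a truncated cone, which is a bounded linear image of the light cone.

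For functions $f_J$ with such spectra, [2, Theorem 1.2] states that $\|\sum f_J\|_4\le C_\epsilon q^\epsilon(\sum\|f_J\|_4^2)^{1/2}$ for every $\epsilon>0$. Together with Cauchy–Schwarz, this gives
$$\|\psi_Th_I\|_4^4\le Cq^{1/k}\,V_I(p_T)\sum_J\frac{\|\psi_T\chi_Jh_J\|_4^4}{W_J(p_T)}.$$
Divide by $V_I(p_T)$ and sum over $T$, using that $V_I$ and the $W_J$ are $q^3U_I$-moderate. $\square$

Call $g$ a *piece of type* $(R,\sigma,b)$ if $R\sigma\ge q^b$ and the spectrum of each $g_t$

- lies in $q^{O(1)}U_\theta^*$, where $\theta\ni t$ has level $b$,
- satisfies $|\xi_3|\ge R$ if $r>0$, and
- satisfies $|\xi\cdot e_2(t)|\ge R\sigma$ if $r<b$.

Its *energy* is $E=(R\sigma)^\kappa\sum_\theta\|g_\theta\|_2^2$. The next lemma says that a piece of low energy has a small sum once a few directions are removed.

**Lemma 4.2.** *Let $g$ be such a piece, and let $r\le b'\le b$. There are a function $g^\flat$ and cuts $\mathcal J(p)$, using levels at most $b'$, such that*
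$$\int(\|\mathcal J\|+|g^\flat|)\,dF\lesssim K_{b'}\|F\|^{3/4}E^{1/4}.$$
*Moreover, every cut $\mathcal K$ that covers $\mathcal J(p)$ satisfies*
$$\Big|\sum_{t\notin\cup\mathcal K}g_t(p)\Big|\le|g^\flat(p)|+\|\mathcal K\|+\sum_{I\in\mathcal K\text{ of level}>b'}|g_I(p)|.\tag{6}$$

*Proof:* We choose the sets $B_I$ from fine levels to coarse ones.

- At levels greater than $b'$, let $B_I=\emptyset$.
- At levels from $b'$ to $r$, let $B_I=\{|h_I|>c(I)\}$ and $w_I=c(I)^{-1}|h_I|^2*\omega_{q^3U_I}$. At level $r$, put $W_\tau=\min(c(\tau),w_\tau)$.
- At levels less than $r$, use (1). Let $B_I=\{|h_I|>c(I)\}\cup\{V_I>c(I)\}$ and $w_I=c(I)^{-2}(|h_I|^4/V_I)*\omega_{q^3U_I}$.

Then $|\chi_Ih_I|\le c(I)$ at levels at most $b'$. Suppose that $\mathcal K$ covers all intervals pruned at $p$. Outside $\cup\mathcal K$, all cutoffs equal 1 at $p$ up to negligible errors. Subtracting the contributions of the intervals of $\mathcal K$ from $g^\flat(p)$ then gives (6).

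Put $S=\sum_\theta\|g_\theta\|_2^2$. We claim that $\sum_I\|h_I\|_2^2\lesssim S$ at all levels from $b$ to $r$. Apart from $O(1)$ levels at the two ends of this range, each $\xi$ in the spectrum of $\chi_Jh_J$ has some $t\in J$ with
$$|\xi\cdot e_1(t)|\le R\sigma|J|,\qquad|\xi\cdot e_2(t)|\ge R\sigma/2.$$
Since $|\xi_3|\lesssim R$, the derivative $\xi\cdot e_2$ of $\xi\cdot e_1$ has modulus at least $R\sigma/4$ throughout the parent of $J$. So $\xi$ belongs to the spectra of at most $C$ siblings, and Plancherel's theorem loses only a constant at this level. At each remaining level, Cauchy–Schwarz loses $q$. This proves the claim.

By (3), $|h_\tau|^2\lesssim c(\tau)w_\tau$. Hence $|\chi_\tau h_\tau|^4/W_\tau\lesssim c(\tau)|h_\tau|^2$, and $Q\lesssim\sigma^\kappa S$. Lemma 4.1 gives $\int|g^\flat|^4\lesssim\sigma^\kappa S$. For $r=0$ the same bound follows from $|g^\flat|\le1$. By (4), $\int|g^\flat|^4dF\lesssim E$, and Hölder's inequality bounds $\int|g^\flat|\,dF$ as required.

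It remains to cover the pruned intervals. The function $w_I$ is $U(a,I)$-moderate with $q^a=R|I|\bar\sigma\ge1$. Up to $q^{O(1)}$, the cost of the $w_I$ of one level is at most
$$(R|I|\sigma)^\kappa c(I)^{-1}S=E\ \ \text{if }|I|\le\sigma,\qquad(R|I|^2)^\kappa c(I)^{-2}\sigma^\kappa S=E\ \ \text{if }|I|>\sigma.$$
If $I$ is pruned at $p$, then (3) and moderation give $w_I(p)\gtrsim c(I)$ or $W_I(p)\ge c(I)/C$. By (2), all these intervals are covered by a cut $\mathcal J(p)$ of size
$$\lesssim\sum_{j\le b'}\operatorname{cap}_j\big((w_I(p))_{I\text{ of level }j}\big).$$
Now apply (5). $\square$

Pieces arise as follows. Fix a smooth $\zeta$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Given $a$, let $P_j$ act on $f_t$ by the Fourier multiplier
$$\zeta(\xi\cdot e_2(t)/q^{a+j})\,\zeta(\xi_3/q^{a+2j}).$$
Suppose that $f_t$ has spectrum in $\{|\xi\cdot e_1(t)|\le q^a\}$. To pass from $P_j$ to $P_{j+1}$, first enlarge the first factor and split the resulting difference by the $q$-adic size of $\xi_3$, keeping $|\xi_3|\le q^{a+j+1}$ together. Then enlarge the second factor. This shows that
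$$(P_{j+1}-P_j)f\ \text{ is a sum of at most }j+2\text{ pieces of types }(q^{a+j+r},q^{-r},j),\quad0\le r\le j.\tag{7}$$
Each piece is obtained by convolving $f_t$ with a kernel of modulus $\lesssim\omega_{U_J}$, where $J\ni t$ has level $j$ and $U_J$ is the box of that type.

### 4.3. Cheap plank families have small capped mass

Lemma 4.2 is useful only when $K_b$ is small. We bound $K_b$ by applying that lemma to the plank family itself, arranged so that each application gains many levels.

**Lemma 4.3.** *Inequality (5) holds with $K_b=q^{O(\sqrt b+1)}$.*

*Proof:* Fix an integer $\ell\ge1$. We show that one may take $K_b=q^{O(\ell)}$ for $b\le2\ell$, and $K_b\lesssim q^{O(\ell)}+K_{b-\ell}$ otherwise. This gives $K_b=q^{O(\ell+b/\ell)}$, and we choose $\ell$ near $\sqrt b$. Consider a plank family of level $b$. Since $\operatorname{cap}\le1$, we may assume $E\le1$.

*Step 1: removing concentration.* Write $\mu_J=\sum_{\theta\subset J}\mu_\theta$. Process the levels $j=0,\dots,b$ in order, and for each $J$ of level $j$ tile space by translates $T$ of $U(a,J)$. If the remaining part of $\mu_J$ gives $T$ more mass than $c(J)|T|$, delete that mass. Put a copy of it, scaled to mass $c(J)|T|$, into a new family of level $j$. Finally, add the undeleted mass to the new family of level $b$.

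Enlarge the boxes of the new families by a constant factor. If $p+U(a,\theta)$ meets a deleted tile belonging to $J\supset\theta$, then the new function indexed by $J$ is at least $c(J)$ at $p$. By (2), the old capped mass is at most twice the sum of the new ones. The new families have cost at most $E$. Treating each separately, we may assume
$$\mu_J(T)\le C\,c(J)|T|\quad\text{for all }J\text{ of level at most }b\text{ and all translates }T\text{ of }U(a,J).\tag{8}$$
It suffices to bound $\operatorname{cap}_b(f)$, where $f_\theta=\mu_\theta*\phi_{U(a,\theta)}$.

If $b\le2\ell$, then (4) gives $\int\sum f_\theta\,dF\le q^{O(\ell)}E$. Also $\int\operatorname{cap}_b(f)\,dF\le\|F\|$, and these two bounds settle this case. Assume now that $b>2\ell$.

*Step 2: thickening the planks.* Take $R=q^{a+2b-2\ell}$ and $\sigma=q^{2\ell-b}$, so that $U_\theta=[q^a,q^{a+b},R]_\theta$. Let $g_\theta$ be obtained from $f_\theta$ by the multiplier $1-\zeta(\xi_3/R)$, and put $f'_\theta=\mu_\theta*\omega_{q^3U_\theta}$. Then
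$$|f_\theta-g_\theta|\lesssim f'_\theta,\qquad|g_\theta|\lesssim q^{2\ell}f'_\theta.$$
Run (1) from $V_\theta=f'_\theta$, and prune $g$ with $B_I=\{V_I>c(I)\}$ at every level. Since $\chi_IV_I\le W_I$, induction gives
$$\sum_\theta f'_\theta\prod_{I\supset\theta}\chi_I\le\operatorname{cap}_b(f'),\qquad|\chi_Ih_I|\lesssim q^{2\ell}W_I.$$
By (2), the pruned intervals are covered by a cut of size at most $C\operatorname{cap}_b(f')$. As $f\ge0$, it follows that
$$\operatorname{cap}_b(f)\le C\operatorname{cap}_b(f')+2\sum_\theta f_\theta\prod_{I\supset\theta}\chi_I\lesssim\operatorname{cap}_b(f')+|g^\flat|.$$
Lemma 4.1 applies with $\lambda=Cq^{2\ell}$ and
$$Q\le q^{O(\ell)}\sum_\tau\int W_\tau^3\le q^{O(\ell)}\sigma^{2\kappa}\sum_\theta\|\mu_\theta\|.$$
Since $R\sigma^2=q^{a+2\ell}$, inequality (4) gives $\int|g^\flat|^4dF\le q^{O(\ell)}E$. This accounts for the term $q^{O(\ell)}$.

*Step 3: passing to level $b-\ell$.* Let $f''_\theta=f'_\theta*\phi_{U_\theta}\gtrsim f'_\theta$. Its spectrum lies in $U_\theta^*$. By (7), $f''-P_{b-\ell}f''$ is a sum of pieces with $b-\ell\le j<b$. A nonzero piece has $j+r\le2(b-\ell)$, and hence $r\le b-\ell$.

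For such a piece, the box $U_J$ of its type contains, up to constants, both $U(a,J)$ and the box $U_\theta$ of Step 2. Therefore (8) gives
$$|g_J|\lesssim\mu_J*\tilde\omega_{U_J}\lesssim c(J).$$
Its energy is thus $\lesssim q^{\kappa(a+j)}q^{-\kappa j}\sum_J\|\mu_J\|=E$. Apply Lemma 4.2 to each piece with $b'=b-\ell$.

For $J$ of level $b-\ell$, we have $\sum_{\theta\subset J}|P_{b-\ell}f''_\theta|\lesssim w_J$, where $w_J=\mu_J*\tilde\omega_{U(a,J)}$. This family has cost $\lesssim E$. Merge an optimal cut for $\operatorname{cap}_{b-\ell}(w)$ with the cuts of all the pieces. By (6),
$$\operatorname{cap}_b(f'')\lesssim\operatorname{cap}_{b-\ell}(w)+\sum_{\text{pieces}}(\|\mathcal J\|+|g^\flat|).$$
The integral of the right side is $\lesssim K_{b-\ell}\|F\|^{3/4}E^{1/4}$. $\square$

### 4.4. Refining the resolution

An element $u=(p,t)\in[0,1)^4$, with $p=(x,y,z)$, represents the point $p$ and the line through it in direction $e_1(t)$. Put
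$$\operatorname{dist}(p,u')=\|p-p'-(x-x')e_1(t')\|_\infty.$$
For a finitely supported measure $\mu$ on $[0,1)^4$, let $\mu_t$ and $\mu_J$ be the spatial measures of the elements with direction $t$ and with direction in $J$. The *bush* of $p$ at scale $s$ is
$$G_s(p)_t=q^{2s}\mu\{u':t'=t,\ \operatorname{dist}(p,u')\le q^{-s}\}.$$

**Theorem 4.1.** *Let $1\le s\le s'\le\min(2s,k)$, $0<\varepsilon<1$ and $\Lambda\ge1$. Let $F$ be a measure on $[0,1)^3$. Suppose that for every $j\le s'$,*
$$F(Q)\le\Lambda q^{(\kappa-3)j},\qquad\mu_J(T)\le\Lambda q^{-\varepsilon j}c(J)|T|$$
*for all cubes $Q$ of side $q^{-j}$, all $J$ of level $j$ and all translates $T$ of $U(0,J)$. Then*
$$\int\operatorname{cap}_s(G_s)\,dF\lesssim\Lambda^2\Big(\int\operatorname{cap}_{s'}(G_{s'})\,dF+q^{O(\sqrt s)-\varepsilon s/16}(\|F\|+\|\mu\|)\Big).$$

*Proof:* Dividing both measures by $\Lambda$, we may assume $\Lambda=1$. An interval $I$ of level between $s$ and $s'$ carries mass $\lesssim c(I)$ in $G_s(p)$. Dropping such intervals from a cut shows that $\operatorname{cap}_s(G_s)\lesssim\operatorname{cap}_{s'}(G_s)$.

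Let $f_t=\mu_t*\phi_U$ with $U=[1,q^s,q^s]_t$, and define $f'_t$ in the same way with $s'+1$ in place of $s$. If $|p-\tilde p|\le q^{-s'-1}$, then $G_s(p)\lesssim f(\tilde p)$ and $f'(\tilde p)\lesssim G_{s'}(p)$. So we may average $F$ over balls of radius $q^{-s'-1}$ and compare $\operatorname{cap}_{s'}(f)$ with $\operatorname{cap}_{s'}(f')$. After division by $q^{O(1)}$, the averaged measure satisfies the assumption of Section 4.1.

Take $a=0$ and $j_0=\lfloor s/4\rfloor$. On the support of $P_{j_0}$, the two smoothing multipliers differ by $O(q^{2j_0-s})$, and so do their rescaled derivatives. Therefore
$$\sum_t|P_{j_0}(f_t-f'_t)|\lesssim q^{2j_0-s}\sum_{J\text{ of level }j_0}\mu_J*\omega_{U(0,J)}\lesssim q^{-s/4}.$$

By (7), both $f-P_{j_0}f$ and $f'-P_{j_0}f'$ are sums of pieces with $j_0\le j\le s'$. A nonzero piece satisfies $|g_t|\lesssim\mu_t*\tilde\omega_{U_J}$. The hypothesis on $\mu$ gives $|g_I|\lesssim q^{-\varepsilon j}c(I)$ at all levels from $j$ to $s'$. In particular, the energy of the piece is $\lesssim q^{-\varepsilon s/4}\|\mu\|$.

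Apply Lemma 4.2 to each piece with $b'=j$. Merge the resulting cuts with an optimal cut for $\operatorname{cap}_{s'}(f')$. By (6),
$$\operatorname{cap}_{s'}(f)\lesssim\operatorname{cap}_{s'}(f')+q^{-s/4}+\sum_{\text{pieces}}(\|\mathcal J\|+|g^\flat|).$$
Integrate, and use Lemma 4.3 and $\|F\|^{3/4}\|\mu\|^{1/4}\le\|F\|+\|\mu\|$. $\square$

## 5. Number of depth-measuring rays

Section 5.1 proves an incidence theorem, and Section 5.2 applies it to Algorithm 1. Section 5.3 gives the parallel version.

### 5.1. A one-sided incidence bound

Choose the constants in the following order: $\varepsilon\in(0,1)$, then $\eta$ small, then $m$, $k$ and $q$ large.

A *cell of type* $(a,b)$ consists of the elements $(p,t)$ for which $t$ lies in a given interval $J$ of level $b$, and the coordinates of $p$ in the frame $e_i(t_J)$ lie in given $q$-adic intervals of $\mathbb R$ of lengths $q^{-a},q^{-a-b},q^{-a-2b}$. Rescaling these four coordinates maps the cell onto $[0,1)^4$. It maps lines and frames to those of another normalized function, and it multiplies $\operatorname{dist}$ by at least $q^{a+b}/3$.

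Let $X\subset[0,1)^4$ be a nonempty finite set such that

- **(A)** every cell of type $(a,b)$ with $a+b=k$ contains at most $q^a$ elements of $X$;
- **(B)** $\operatorname{dist}(p,u')\ge q^{1-k}$ whenever $u,u'\in X$ satisfy $x<x'$ and $t<t'$.

Consider the partitions into cells of type $(a,b)$ with $a+b\le k$, and their refinements by direction intervals of level $b+m$. Let $N_0$ be the number of these partitions. At the cost of a power of $\log q$ in $|X|$, we may assume that $X$ is *uniform*: in each partition, the nonempty classes have equal sizes up to a power of $\log q$.

Indeed, $|X|\le q^{O(k)}$ by (A). Pigeonholing the dyadic class sizes keeps $|X|/H$ elements, where $H$ is a power of $\log q$. Then repeatedly delete any class that has shrunk below $1/(2HN_0)$ of its original size. This deletes at most $|X|/(2H)$ elements.

Let $M(a,b)$ be the largest number of elements in a cell of type $(a,b)$, and define the log-density
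$$d(a,b)=\log_qM(a,b)+3a+4b.$$
At a given *site* $(a,b)$, write $d_1(s)=d(a+s,b)-d(a,b)$ and $d_2(s)=d(a,b+s)-d(a,b)$. Covering cells of one type by cells of another gives
$$0\le d_1(s)\le3s,\qquad-1\le d_2(s)\le5s.$$
Let $D(a,b)\in[1,q^m]$ be the largest number of level-$(b+m)$ intervals containing the directions of the elements of one cell. It is nonincreasing in $a$. Call the site *stable* if $D(a+m,b)\ge q^{-\eta m}D(a,b)$. For each $b$, at most $m/\eta$ sites are unstable.

**Lemma 5.1.** *Let $(a,b)$ be stable, with $k'=k-a-b\ge2m$. Then either*
$$d(a+m,b+m)\ge d(a,b)+m-1,$$
*or there are integers $s,s'\in[1,k']$, within a factor $A_0=(10/\eta)2^{8/\eta}$ of each other, such that*
$$d_1(s)/s+d_2(s')/s'\ge1-\varepsilon.$$

*Proof:* Suppose that both alternatives fail. Rescale a cell with $n_0=M(a,b)$ elements to $[0,1)^4$.

*Step 1: choosing exponents.* Put $s_0=m-1$ and $s_{i+1}=\min(2s_i,k')$, stopping when $k'$ is reached. Let $\alpha_i,\beta_i\ge0$ be the smallest numbers such that
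$$d_1(s)\le\alpha_is+\eta s_i,\qquad d_2(s)\le\beta_is+\eta s_i\qquad(s\le s_{i+1}).$$
The failure of the second alternative for $s=s'$ gives $\alpha_i,\beta_i\le1-\varepsilon$. We claim that
$$\alpha_i+\beta_j\le1-\varepsilon+\eta|i-j|.$$
Otherwise both numbers are positive and $|i-j|\le8/\eta$. They are then attained at some $s\in[\eta s_i/5,2s_i]$ and $s'\in[\eta s_j/5,2s_j]$, and this pair satisfies the second alternative.

Put $\kappa_j=\max_i(\alpha_i-\eta|i-j|)$. Then
$$\alpha_j\le\kappa_j\le1-\varepsilon-\beta_j,\qquad|\kappa_{j+1}-\kappa_j|\le\eta.\tag{9}$$
At the last scale we repeat the preceding value of $\kappa$.

*Step 2: coarse incidences.* Partition the elements into spatial cubes of side $q^{-m}$. Also partition them into *tubes*, according to the level-$m$ interval of $t$ and the $q^{-m}$-square in which the line meets the plane $x=0$. Let $n_Q$, $n_T$ and $D$ be the numbers of nonempty cubes, tubes and level-$m$ direction intervals. Then $n_Q\le q^{3m}$ and $n_T\le CDq^{2m}\le Cq^{3m}$.

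Let $M'$ be the largest number of elements that share a cube and a direction interval. These elements lie in $Cq^{3m}$ cells of type $(a+m,b+m)$. Since the first alternative fails,
$$(n_Q+n_T)M'\le Cq^{6m}M(a+m,b+m)\le Cn_0/q.$$

Call an element *good* if its tube has at least $n_0/(10n_T)$ elements in strictly higher level-$m$ intervals of $x$. A tube has at most $CM'$ elements in one such interval. So at most $n_0/10+Cn_TM'$ elements are not good.

Call a good element *very good* if its cube has at least $n_0/(10n_Q)$ good elements in strictly higher direction intervals. At most $n_0/10+n_QM'$ good elements fail this test. Hence at least $n_0/2$ elements are very good.

Let $u=(p,t)$ be very good. Give weight $1/n_0$ to each element whose level-$m$ intervals of $x$ and $t$ are both higher than those of $u$, and form the bush $G_{s_0}(p)$. Each good element in the cube of $u$, in a higher direction interval, contributes mass $\gtrsim1/D$ to that interval through its tube. By uniformity and stability, the number of these intervals is at least
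$$\frac{n_0}{10n_QM'}\gtrsim D(a+m,b)\ge q^{-\eta m}D.$$

Take $\kappa=\kappa_0$. By (9), an interval $J$ of level $j\le s_0$ contains the directions of $\lesssim n_0q^{d_2(j)-j}\le n_0q^{\eta m}c(J)$ elements. By uniformity, it contains $\lesssim Dq^{\eta m}c(J)$ nonempty intervals of level $m$. A cut either covers half of the intervals found above or leaves half of them uncovered. In both cases we obtain
$$\operatorname{cap}_{s_0}(G_{s_0}(p))\gtrsim q^{-2\eta m}.\tag{10}$$

*Step 3: refinement.* Consider the pairs $(u,u')$ in which both level-$m$ intervals of $u'$ are higher. Write the interval indices in binary. Group the pairs by the first differing bit in each of the two indices and by the common prefixes. This partitions the pairs into product sets $A\times A'$, and each element occurs in at most $C\log^2q$ of them.

For each product, let $F$ give weight $1/n_0$ to the points of $A$, and let $\mu$ give weight $1/n_0$ to the elements of $A'$. Let $Z_i$ be the sum over all products of $\int\operatorname{cap}_{s_i}(G_{s_i})\,dF$, computed with $\kappa=\kappa_i$. By (10) and subadditivity, $Z_0\gtrsim q^{-2\eta m}$. By (B), the last $Z_i$ is zero.

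By (9), Theorem 4.1 applies from $s_i$ to $s_{i+1}$ with $\Lambda=q^{\eta s_i+1}$. Replacing $\kappa_i$ by $\kappa_{i+1}$ changes the capped mass by a factor of at most $q^{\eta s_{i+1}}$. Hence
$$Z_i\le q^{O(\eta s_i+1)}\big(Z_{i+1}+q^{O(\sqrt{s_i})-\varepsilon s_i/16}\big).$$
The $s_i$ grow geometrically, so
$$Z_0\le\sum_iq^{O(\eta s_i+\sqrt{s_i})-\varepsilon s_i/16}\le q^{-\varepsilon m/32}.$$
For small $\eta$ and large $m$, this contradicts the lower bound on $Z_0$. $\square$

Lemma 5.1 increases the density on average at every stable site. We follow these increases with a random walk and show that it rarely visits unstable sites.

**Lemma 5.2.** *Conditions (A) and (B) imply $|X|\le q^{(7/2+\varepsilon)k}$.*

*Proof:* Start at $(0,0)$ and stop when $a+b>k-2m$. At every site before stopping, fix one move.

- At a stable site satisfying the first alternative, add $(m,m)$.
- At any other stable site, add $(s,0)$ with probability $s'/(s+s')$, and otherwise add $(0,s')$.
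- At an unstable site, add $(1,0)$ or $(0,1)$ with equal probability.

The difference $a-b$ is a martingale. At a stable site, the expected increase of $d$ is at least $(1-\varepsilon)/2$ times that of $a+b$. At an unstable site it falls short of this by at most 1. By (A), $d(a,b)\le d(k-b,b)\le4k$ everywhere. Writing $\pi(z)$ for the probability of making a move from $z$, we get
$$d(0,0)\le4k-\frac{1-\varepsilon}2(k-2m)+\sum_{z\text{ unstable}}\pi(z).\tag{11}$$

Run two independent walks, always moving an unfinished one with the smallest $a+b$. If both make a move from a site, then both are at that site when the first of these moves is made. Let $Y\in[-2k,2k]$ be the difference of their values of $a-b$, and put
$$\Phi(Y)=|Y|\ln(2ek/|Y|)\in[0,2k],\qquad\Phi(0)=0.$$
For $1\le S\le k$ we have $\Phi(Y)=|Y|\ln(2ek/S)-S\Psi(Y/S)$, where $\Psi(v)=|v|\ln|v|$. The first term is convex. The function $\Psi$ is bounded on $[-3,3]$, and $\Psi''\le1$ outside $[-1,1]$. So a mean-zero step of size at most $S$ lowers the expectation of $\Phi$ by $O(S)$.

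All moves together therefore lower it by $O(A_0k)$. A move from an unstable site at a time when $Y=0$ raises it by $\ln(2ek)$. Consequently
$$\sum_{z\text{ unstable}}\pi(z)^2=O(A_0k/\log k).$$
There are at most $(k+1)m/\eta$ unstable sites. By Cauchy–Schwarz, the last sum in (11) is $o(k)$ as $k\to\infty$. Since $d(0,0)=\log_q|X|$ and uniformization cost less than a factor $q$, the lemma follows. $\square$

Let $0<\delta\le\Delta\le1$. Two elements are *close at* $x_0$ if their lines meet the plane $x=x_0$ at points that differ by at most $\delta$ in $y$ and by at most $\Delta$ in $z$.

**Theorem 5.1.** *Let $\gamma$ be normalized, and let $X\subset[0,1)^4$ be finite. Suppose that for all distinct $u,u'\in X$:*

*(i) they are not close at both $x$ and $x'$;*

*(ii) if $x<x'$ and $t<t'$, they are not close at $x$.*

*Then $|X|\le C_\varepsilon\delta^{-3/2-\varepsilon}\Delta^{-1}$ for every $\varepsilon>0$. The same holds if one or both inequalities in (ii) are reversed.*

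*Proof:* By splitting $X$ in two and translating, we may assume $z<1/2$. Take the smallest sufficiently large $q$ with $q^{1-k}\le\delta/2$. Replace each element by $\lceil\Delta q^{2k}/4\rceil$ copies, shifted in $z$ by $0,q^{-2k},2q^{-2k},\dots$. All shifts are at most $\Delta/4$, so (ii) implies (B).

Take two copies in one cell with $a+b=k$. Their lines are within $Cq^{-k}$ of each other at both of their $x$-coordinates. By (i), they are copies of the same element. The cell has extent $q^{-k-b}$ along $e_3$, so it contains at most $q^{k-b}=q^a$ copies. This is (A).

Lemma 5.2 gives $|X|\le4q^{(3/2+\varepsilon)k}/\Delta$. Since $q^k\le C\delta^{-k/(k-1)}$ and $k$ may be taken arbitrarily large, the bound follows after renaming $\varepsilon$. The directions of the two inequalities enter only through the meaning of "higher" in Lemma 5.1, so either may be reversed. $\square$

### 5.2. From rays to lines

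**Lemma 5.3.** *The path can be cut into $O(n^\varepsilon\log n)$ arcs with the following property. In suitable coordinates of its plane, obtained by a rigid motion and a shear of slope at most 2, the arc follows a curve $(\lambda t,S\gamma(t))$ with error at most $\rho/100$. Here $t\in[0,1)$ increases with time, $\gamma$ is normalized, $1\le\lambda\le Cn$ and $\rho/1000\le S\le\lambda$.*

*Proof:* Split $\Gamma$ into finitely many graphs of slope at most 1. On intervals of length $n^{-\varepsilon}$, each graph agrees up to $O(n^{-2})$ with a Taylor polynomial $P$ of bounded degree. Call an arc *flat* if it stays within $\rho/500$ of a segment after scaling by $n$. For a flat arc, take $\gamma=t^2/2$ and $S=\rho/1000$, and enlarge $\lambda$ to 1 if necessary.

If $P''\equiv0$, the arc is flat. Otherwise, the parts within $1/n$ of the real part of a complex root of $P''$ form $O(1)$ flat arcs. The rest splits into $O(\log n)$ intervals $I$, each much shorter than its distance to the roots. The formula for the logarithmic derivative of $P''$ then gives $|I||P'''|\le|P''|/10$ on $I$.

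Subtract the tangent at the left endpoint, and reflect if necessary. With $\lambda=n|I|$ and $S=n|I|^2\min_I|P''|$, we obtain a normalized $\gamma$. Since $P''$ is bounded, $S\le\lambda$ for large $n$. If $S<\rho/1000$ or $\lambda<1$, the arc is flat. $\square$

*Proof of Theorem 3.1(a):* Number the useful rays in order of time. Call ray $i$ *successful* if it reaches its aim point, and let $p_i$ be that point. Otherwise call it *blocked*, and let $p_i$ be its return. In both cases the ray reveals a new voxel containing $p_i$. So only $O(n^2)$ rays have $p_i$ within distance 1 of the plane of the path.

Divide the remaining rays into $O(n^\varepsilon\log^2n)$ classes. Within a class, the rays start on one arc of Lemma 5.3, are all successful or all blocked, and go to the same side of the plane. Moreover, the heights $r_i$ of the points $p_i$ lie in one dyadic range $(H/2,H]$. Let $a_i$ be the height of the aim point and $b_i$ that of the return, with $b_i=\infty$ if there is none. Thus $r_i=\min(a_i,b_i)$.

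For $i<j$ in one class, we claim that
$$\text{rays }i\text{ and }j\text{ are more than }\rho\text{ apart at height }\min(a_j,b_i).\tag{12}$$
If $a_j\le b_i$, then ray $i$ reached this height without meeting the target voxel of ray $j$. That voxel contains the $\rho$-ball about the aim point. If $b_i<a_j$, then the return of ray $i$ lies in a known occupied voxel, from which the sight line of ray $j$ keeps distance more than $\rho$. This proves (12).

The height in (12) lies between $r_i$ and $r_j$. For successful rays it equals $r_j$ whenever $r_j\le r_i$. For blocked rays it equals $r_i$ whenever $r_i\le r_j$.

Map the point with horizontal location $v\in\mathbb R^2$ and height $r$ to $(x,xv)$, where $x=H/r$. A ray $v=o+rw$ becomes the line $(x,xo+Hw)$, whose slope is the sensor position $o$. For $x\in[1,2)$, this map does not decrease horizontal distances.

Use the coordinates of Lemma 5.3. Keep the image of $p_i$, and replace the slope of its line by the nearby point $(\lambda t_i,S\gamma(t_i))$. Divide the two horizontal coordinates by $\lambda$ and $S$. The line now has direction $e_1(t_i)$. Put
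$$\delta=\frac{\rho}{1000\lambda},\qquad\Delta=\frac{\rho}{1000S}.$$
If two of these lines are close at $x\in[1,2)$, then the original rays are less than $\rho$ apart at height $H/x$.

Closeness at two values of $x$ implies closeness between them, so (12) gives condition (i). It also gives a version of (ii):

- Successful rays are not close at $x_j$ when $x_j>x_i$ and $t_j>t_i$.
- Blocked rays are not close at $x_i$ when $x_i>x_j$ and $t_i<t_j$.

The images of the $p_i$ lie in $O(n^2/(\lambda S))$ unit cubes. By Theorem 5.1, each cube contains $O(\lambda^{3/2+\varepsilon}S)$ of them. A class therefore has $O(n^2\lambda^{1/2+\varepsilon})$ rays. Sum over the classes and rename $\varepsilon$. Nothing in this argument changes if other rays are fired between the useful ones. $\square$

A ray reveals at most eight occupied voxels. So in any scene, at most $n^{5/2+o(1)}$ occupied voxels are visible from the path.

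### 5.3. Parallel firing

**Theorem 5.2.** *All visible voxels can be measured in one pass with an expected $n^{5/2+o(1)}$ rays, fired in an expected $O(\log^2n)$ batches per position.*

*Proof:* Use the margin $\rho/2$ and a net of $O(n^2)$ directions with mesh $\rho/(4n)$. Every sight line with margin $\rho$ yields one with margin $\rho/2$ in a net direction.

At each position, work in stages. Let $\mathcal R$ be the set of useful net rays at the start of a stage. Fire independent uniform samples from $\mathcal R$ in batches of sizes $1,2,4,\dots$, until at most half of $\mathcal R$ is still useful. A ray that has ceased to be useful never becomes useful again, so there are $O(\log n)$ stages.

Examine the samples of a stage one at a time, and let $T$ be the number needed to reach the stopping condition. Each of the first $T$ samples is useful with conditional probability at least $1/2$, and the stage fires at most $2T$ rays. The expected total is thus at most four times the expected number of useful rays, which Theorem 3.1(a) bounds. A ray is no longer useful once fired, so $\mathbb ET\le2|\mathcal R|$. Each stage therefore takes $O(\log n)$ batches on average. $\square$

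## 6. Hard scenes

Choose orthonormal coordinates in which the path contains an arc $\{\lambda(t,h(t),0):0\le t\le1\}$ with $h(0)=0$ and $|h'|\le1$. Here $\lambda=cn$, and $c>0$ is small enough that the constructions below fit inside the map.

### 6.1. Arbitrary controllers

We use [11, Theorem 1.1]. It states that for every $\varepsilon>0$ and all large $N'$, there are points $p_1,\dots,p_{N'}\in[0,1]^2$ and lines $\ell_i\ni p_i$ such that $p_i$ has distance at least $N'^{-2/3-\varepsilon}$ from $\ell_j$ whenever $i\ne j$.

*Proof of Theorem 3.1(b):* Put $\delta=60/\lambda$. Apply the cited theorem, keep a quarter of the pairs, and use a symmetry of the square and a translation. We obtain $\Omega(\delta^{-3/2+\varepsilon})$ triples $(x,y,t)\in[1,2]\times[0,1]^2$ such that any two distinct ones satisfy
$$|y'-y-t(x'-x)|\ge\delta.$$

For each triple and each $z\in\delta\mathbb Z\cap[0,1]$, mark the point $P=(\lambda/x)(y,z,1)$ and a voxel containing it. At height $\lambda/x'$, the line from $\lambda(t,h(t),0)$ through $P$ has horizontal location
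$$\frac{\lambda}{x'}\big((y,z)+(x'-x)(t,h(t))\big).$$
Its horizontal distance from any other marked point is therefore at least $\lambda\delta/2=30$. The line moves less than 5 horizontally per unit of height, so its Euclidean distance from that point is at least 5.

Join a position within distance 1 of $\lambda(t,h(t),0)$ to the centre of the voxel of $P$. This segment stays within distance 1 of the line, so its distance from every other marked voxel exceeds 2. Thus there are $N=\Omega(n^{5/2-\varepsilon})$ disjoint marked voxels, and all are visible whichever of them are occupied.

Occupy each marked voxel independently with probability $1/2$, and leave all other voxels empty. A ray stops at the first occupied voxel. Given the past, it therefore reveals at most two new marked voxels on average. With $N/4$ rays, at least $N/2$ marked voxels remain unknown on average, and each is mislabelled with probability $1/2$. Renaming $\varepsilon$ completes the proof. $\square$

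The same quadruples $(x,y,z,t)$ show that the exponent $5/2$ in Theorem 5.1 is sharp for $\Delta=\delta$ and every $\gamma$.

### 6.2. Comparison to fixed scan patterns

*Proof of Theorem 3.1(c):* Choose $\Omega(n)$ positions within distance 1 of the arc, pairwise at distance at least 1. Choose $\Omega(n^2)$ voxels that meet $[0,\lambda]^2\times\{\lambda\}$. For each pair $(o,v)$ of a chosen position and a chosen voxel, define a scene as follows. Empty all voxels within distance 1 of the path or of the segment from $o$ to the centre of $v$, and occupy the rest. Then $v$ is visible.

A ray that reveals $v$ must pass within distance 3 of this segment at both heights 4 and $\lambda-4$. The segments move a bounded distance horizontally per unit of height, so a fixed ray does this for only $O(1)$ pairs. There are $\Omega(n^3)$ pairs, and each must be served with probability at least $1/2$. $\square$

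## 7. Conclusions

Reactive steering lowers the worst-case cost of mapping from order $n^3$ to $n^{5/2+o(1)}$ rays. Any controller that fires only useful rays attains this exponent, and no prior knowledge of the scene distribution lowers it. Further savings from learning must therefore come from the structure of real scenes.

The result is asymptotic and assumes static scenes, exact depth and a fixed margin. The proof gives no useful constants at the grid sizes of current systems. It extends by summation to paths made of finitely many smooth planar arcs. Paths with torsion, such as that of a drone, are not covered.
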